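# A Converse to the Popov Stability Condition for Linear Quantum Systems with Spectator Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the quantum Popov condition with a given parameter θ > 0 says about a stable linear quantum system. The perturbation Hamiltonian is static, quadratic, nonnegative and sector bounded on the plant, and it may also involve damped spectator modes of lifetime θ. For annihilation-only plants, the Popov condition is necessary and sufficient for robust mean square stability, and one spectator suffices to show any failure. For general plants, the same holds for two copies of the plant. A single copy has exactly the Popov margin if a Brownian particle is also admitted. For lifetimes in an interval, with no direct coupling between unequal lifetimes, we give an exact test for two or more copies. It is a Popov condition with an angular margin.

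## I. Introduction

This paper starts from the quantum Popov criterion of James, Petersen and Ugrinovskii [1], which refines the quantum small gain theorem of [2]. The criterion contains a parameter θ, the weight of the perturbation Hamiltonian in a Lyapunov operator. Once stability has been proved, θ is discarded. We ask whether the condition with a *given* θ expresses a physical property of the system.

It does, and θ is a lifetime. Suppose that the perturbation Hamiltonian also involves cavity modes omitted from the model, whose amplitudes decay as $e^{-t/\theta}$. We call these spectator modes. For the annihilation-only plants singled out in [1], the Popov condition holds exactly when no such perturbation destabilizes the system. For other plants, exactness is obtained with a second copy of the plant or, at the level of stability margins, with a mechanical spectator. We also treat an interval of lifetimes, for two or more copies. In that case it is not enough to check the Popov condition for every θ in the interval.

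Later quantum Popov results cover non-quadratic Hamiltonians [3] and guaranteed cost control [4], and [5] treats dynamic uncertainty by a small gain condition. These are sufficient conditions. In classical control, converse theorems are known for passivity [6], integral quadratic constraints [7], negative imaginary systems [8], and gain and phase constraints [9], [10]. There the uncertainty ranges over systems specified by an input-output constraint. Here it is specified by a Hamiltonian, and necessity is proved with a constant quadratic Hamiltonian and at most two extra modes of prescribed damping. We are not aware of an earlier converse of this kind.

Several ingredients are known. Sufficiency for a common lifetime is essentially the classical Popov loop transformation [11]. The combination of a Hermitian form and a bilinear form in Theorem 1 is familiar from real stability radii [12]. Section V uses the operator angle and Gustafson's min-max theorem [13]; see [14] for the use of this angle in feedback theory.

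Section II fixes notation. Section III defines the perturbations and characterizes the poles they can produce. Section IV proves the converse theorems for a common lifetime, and Section V treats unequal lifetimes. Section VI gives three examples, and Section VII concludes.

## II. Quantum Systems

The plant is an open quantum system with a quadratic Hamiltonian $H_1$ and linear coupling operators. We use a vector $x$ of self-adjoint quadratures with $[x_j,x_l]=i\Omega_{jl}$. Here Ω denotes a block diagonal matrix, of the size required, with blocks $\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The plant has a real drift matrix $A$, **assumed Hurwitz throughout**.

Let $z=Cx$, where $C$ is real and has $m\ge1$ rows. The perturbations in [1] are $\frac12z^T\Delta z$, with Δ real symmetric and $0\le\Delta\le kI$, where $k=4/\gamma$. Such a term adds $\Omega C^T\Delta C$ to the drift. Define

$$\Phi(s)=I-kC(sI-A)^{-1}\Omega C^T. \tag{1}$$

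Passing to annihilation and creation operators is a unitary change of basis. It turns Φ into $I-\frac2\gamma G$, where $G$ is the transfer function of [1]. With $\operatorname{He}X=\frac12(X+X^\dagger)$, the Popov condition of [1] therefore reads

$$\operatorname{He}\,[(1+i\theta\omega)\Phi(i\omega)]>0\qquad\text{for all }\omega\in\mathbb R. \tag{2}$$

No condition is needed at infinity: $C\Omega C^T$ is skew-symmetric, so the left side tends to $I$.

A plant is *annihilation-only* if $M_2=N_2=E_2=0$ in the notation of [1, Observation 1]. We use only the consequences $A\Omega=\Omega A$ and $C\Omega=\Omega C$. By *$r$ copies* of a plant we mean $r$ identical plants driven by independent fields, with their vectors $z$ stacked. Then $A$, $C$ and Φ are repeated block diagonally.

As in [1], a system with quadrature vector χ is *mean square stable* if

$$\langle\chi(t)^T\chi(t)\rangle\le c_1e^{-c_2t}\langle\chi^T\chi\rangle+c_3$$

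for all $t\ge0$ and all initial states, with $c_2>0$. For a linear system this is equivalent to the drift $\mathcal A$ being Hurwitz. Sufficiency follows from the Lyapunov equation for the second moments. Conversely, coherent states of large amplitude give $\|e^{\mathcal At}\|^2\le c_1e^{-c_2t}$. We call the eigenvalues of $\mathcal A$ *poles*.

## III. Quadratic Perturbations with Spectator Modes

A *spectator mode of lifetime θ* is an additional mode $b$ with its own field and coupling operator $\sqrt{2/\theta}\,b$. Its Hamiltonian is part of the uncertainty. Fix $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$, which may be a single point.

**Definition 1.** Let $\xi_1,\dots,\xi_g$ be the quadrature vectors of finitely many finite groups of spectators, where $g\ge1$ and group $j$ has lifetime $\theta_j\in\Theta$. The set $\mathcal W(\Theta)$ consists of all Hamiltonians

$$H_2=\tfrac12z^T\Delta z+\sum_{j=1}^g\left(z^TK_j\xi_j+\tfrac12\xi_j^TR_j\xi_j\right) \tag{3}$$

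whose real symmetric coefficient matrix is positive semidefinite and which satisfy $\Delta\le kI$. The plant is *robustly stable* if the whole system is mean square stable for every $H_2\in\mathcal W(\Theta)$.

Taking $K_j=R_j=0$ recovers the class in [1]. No upper bound is imposed on $R_j$, so the spectator frequencies may be arbitrarily large. For a common lifetime we write $\mathcal W(\theta)$. We may then take $g=1$, and the spectators may interact with each other freely.

**Lemma 1.** *The plant is robustly stable if and only if no $H_2\in\mathcal W(\Theta)$ produces a pole on the imaginary axis.*

*Proof:* If $H_2\in\mathcal W(\Theta)$, then $tH_2\in\mathcal W(\Theta)$ for $0\le t\le1$. The drift is Hurwitz at $t=0$, and the poles are continuous in $t$. □

**Lemma 2.** *The members of $\mathcal W(\Theta)$ are exactly the quadratic forms*

$$H_2=\frac k2\Big(|B_0z|^2+\sum_{j=1}^g|B_jz+D_j\xi_j|^2\Big),\qquad\sum_{j=0}^gB_j^TB_j\le I, \tag{4}$$

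*with real matrices $B_j$ and $D_j$.*

*Proof:* Every form (4) satisfies Definition 1. Conversely, nonnegativity of (3) gives $\ker R_j\subset\ker K_j$. Hence $K_j=kB_j^TD_j$, where $D_j=(R_j/k)^{1/2}$ and the range of $B_j$ lies in that of $D_j$. Minimizing (3) over the $\xi_j$ shows that $\Delta/k-\sum_{j\ge1}B_j^TB_j\ge0$. Let $B_0$ be the square root of this matrix. □

In eigenvalue equations we reuse $x,z,\xi_j$ for complex vectors. For (4), put

$$u_0=B_0z,\qquad u_j=B_jz+D_j\xi_j,\qquad w=\sum_{j=0}^gB_j^Tu_j.$$

Then $s$ is a pole exactly when the equations

$$sx=Ax+k\Omega C^Tw,\qquad(1+\theta_js)\xi_j=k\theta_j\Omega D_j^Tu_j \tag{5}$$

have a nonzero solution. We consider poles in the region

$$\mathcal D=\{s:\operatorname{Re}s>-1/\theta_+,\ \det(sI-A)\ne0\},$$

which contains the closed right half plane. In this region the first equation in (5) gives $z=w-\Phi(s)w$.

The next lemma eliminates the Hamiltonian from the problem.

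**Lemma 3.** *Fix $s\in\mathcal D$ and $\theta_1,\dots,\theta_g\in\Theta$. The following are equivalent.*

1. *Some Hamiltonian (4) with these lifetimes has $s$ as a pole.*
2. *There are a nonzero $w\in\mathbb C^m$, a complex vector $v$ of some dimension, and real orthogonal projections $P_1,\dots,P_g$ with sum $I$, such that $u=(w,v)$ and $y=(\Phi(s)w,v)$ satisfy*

$$u^TP_jy=0,\qquad\operatorname{Re}\,[(1+\theta_js)\,u^\dagger P_jy]=0\qquad(1\le j\le g). \tag{6}$$

*When these statements hold, one spectator mode in each group suffices.*

*Proof:* Take a nonzero solution of (5) and let $y_j=D_j\xi_j$. Then

$$(1+\theta_js)y_j=k\theta_jD_j\Omega D_j^Tu_j.$$

The matrix on the right is real and skew-symmetric, so

$$u_j^Ty_j=0,\qquad\operatorname{Re}\,[(1+\theta_js)u_j^\dagger y_j]=0. \tag{7}$$

If $w=0$, then $x=0$ and $y_j=u_j$. Since $\operatorname{Re}(1+\theta_js)>0$, (7) gives $u_j=0$, and (5) gives $\xi_j=0$. Hence $w\ne0$.

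Set $y_0=0$ and introduce one further block:

$$B_*=\Big(I-\sum_{j=0}^gB_j^TB_j\Big)^{1/2},\qquad u_*=0,\qquad y_*=-B_*z.$$

Stack all the blocks into $B$, $\hat u$ and $\hat y$. Then $B^TB=I$, $B^T\hat u=w$ and $\hat y=\hat u-Bz$. Complete $B$ to a real orthogonal matrix $O=[B\ \ B_\perp]$. With $v=B_\perp^T\hat u$ we obtain

$$O^T\hat u=(w,v),\qquad O^T\hat y=(w-z,v)=(\Phi(s)w,v).$$

The blocks $0$ and $*$ contribute nothing to either product in (7), so we merge them with block 1. Conjugating the resulting block projections by $O$ gives (6).

Conversely, assume (6). Put $x=k(sI-A)^{-1}\Omega C^Tw$ and $z=Cx$, so that $u-y=(z,0)$. Let the rows of $Q_j$ be an orthonormal basis for the real span of $\operatorname{Re}P_ju$ and $\operatorname{Im}P_ju$. Define

$$u_j=Q_ju,\qquad y_j=Q_jy,\qquad B_j=Q_j\begin{bmatrix}I\\0\end{bmatrix},\qquad B_0=0.$$

We have $Q_j^TQ_j\le P_j$ and $Q_j^TQ_ju=P_ju$. Therefore (7) holds, and

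$$\sum_jB_j^TB_j\le I,\qquad\sum_jB_j^Tu_j=w,\qquad u_j=B_jz+y_j.$$

It remains to find $D_j$ and $\xi_j$ satisfying $D_j\xi_j=y_j$ and the second equation in (5).

If $P_ju=0$, omit the term $j$ from (4) and put $\xi_j=0$. If $Q_j$ has one row, then $u_j$ is a nonzero scalar and (7) gives $y_j=0$. In that case take $D_j=0$ and $\xi_j=0$.

If $Q_j$ has two rows, then $u_j^Ty_j=0$ implies

$$(1+\theta_js)y_j=\mu\,\Omega u_j$$

for some $\mu\in\mathbb C$. The number $u_j^\dagger\Omega u_j=2i\det[\operatorname{Re}u_j\ \ \operatorname{Im}u_j]$ is imaginary and nonzero. The second equation in (7) thus forces μ to be real. Choose a real $2\times2$ matrix $D_j$ with $k\theta_j\det D_j=\mu$, and define $\xi_j$ by (5). Since $D_j\Omega D_j^T=(\det D_j)\Omega$, we get $D_j\xi_j=y_j$.

This solves (5). The solution is nonzero because $w$ is a linear function of it and $w\ne0$. □

## IV. The Case of a Common Lifetime

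Let $\Theta=\{\theta\}$. We first find all attainable poles in $\mathcal D$.

**Theorem 1.** *A point $s\in\mathcal D$ is a pole for some $H_2\in\mathcal W(\theta)$ if and only if some $w\ne0$ satisfies*

$$\operatorname{Re}\,[(1+\theta s)\,w^\dagger\Phi(s)w]+(1+\theta\operatorname{Re}s)\,|w^T\Phi(s)w|\le0. \tag{8}$$

*Every such pole is attained with one spectator mode.*

*Proof:* With $g=1$ and $P_1=I$, conditions (6) become

$$v^Tv=-w^T\Phi w,\qquad(1+\theta\operatorname{Re}s)|v|^2=-\operatorname{Re}\,[(1+\theta s)w^\dagger\Phi w].$$

Every vector satisfies $|v^Tv|\le|v|^2$. Conversely, any values of $v^Tv$ and $|v|^2$ obeying this inequality are attained by $v=e^{i\beta}(c,id)$ with real $\beta,c,d$. So the two equations are solvable exactly when (8) holds. Now apply Lemma 3. □

Only the bilinear term in (8) separates the exact test from the Popov test. This leads to the converse theorem.

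**Theorem 2.** *Let $A$ be Hurwitz and $\theta>0$. The following are equivalent.*

1. *The Popov condition (2) holds with this θ.*
2. *Any number of copies of the plant is robustly stable against $\mathcal W(\theta)$.*
3. *Two copies are mean square stable for every $H_2\in\mathcal W(\theta)$ with one spectator mode.*

*For an annihilation-only plant, these are also equivalent to:*

4. *One copy is mean square stable for every $H_2\in\mathcal W(\theta)$ with one spectator mode.*

*In the settings of 3 and 4, the attainable poles in $\mathcal D$ are exactly the points where $\operatorname{He}[(1+\theta s)\Phi(s)]$ is not positive definite.*

*Proof:* If $\operatorname{He}[(1+\theta s)\Phi(s)]>0$, the same holds for any number of copies. Then (8) has no nonzero solution, so $s$ is not a pole. By Lemma 1, statement 1 implies statement 2, which implies 3 and 4.

Now suppose that $\operatorname{Re}[(1+\theta s)e^\dagger\Phi(s)e]\le0$ for some $e\ne0$. For two copies take $w=(e,ie)$. The bilinear term in (8) is then $(1+i^2)e^T\Phi e=0$. By Theorem 1, one spectator produces a pole at $s$.

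For an annihilation-only plant, Φ commutes with Ω. The two eigenspaces of Ω are orthogonal and invariant under Φ, so $e$ may be chosen in one of them. For $e,e'$ in the same eigenspace,

$$e^Te'=(\Omega e)^T(\Omega e')=-e^Te'.$$

Hence $e^T\Phi e=0$, and $w=e$ satisfies (8) for one copy.

This proves the assertion about poles. Taking $s=i\omega$ shows that 3 and 4 each imply 1. □

**Observation 1.** For an annihilation-only plant, let $G_1(s)=iE_1(sI-A_1)^{-1}E_1^\dagger$ as in [1]. Then $\Phi(s)$ is unitarily equivalent to

$$\operatorname{diag}\big(I+kG_1(s),\ I+k\overline{G_1(\bar s)}\big).$$

When $G_1$ is scalar, (2) becomes

$$\frac\gamma4+\operatorname{Re}G_1(i\omega)-\theta\omega\operatorname{Im}G_1(i\omega)>0\qquad(\omega\in\mathbb R). \tag{9}$$

Thus the safe spectator decay rates $1/\theta$ are exactly the positive slopes of the lines through $-\gamma/4$ that have the Popov plot strictly on their right. The second line in [1, Observation 1] is not needed. It arises from a sign slip in the second diagonal block given there.

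**Observation 2.** Let $m=1$ and write $\sqrt{\Phi(i\omega)}=\alpha+i\beta$ with $\alpha\ge0$. At $s=i\omega$, the left side of (8) is $2\alpha(\alpha-\theta\omega\beta)|w|^2$. So one copy is robustly stable exactly when $\Phi(i\omega)$ avoids $(-\infty,0]$ and $\sqrt\Phi$ satisfies (2).

**Observation 3.** Other line shapes give other multipliers. Replace each spectator by a copy of an annihilation-only resonator with a real Hurwitz drift $A_0$, accessed through $c^Tb$ with $c$ real. Suppose that $Y(s)=c^T(sI-A_0)^{-1}c$ satisfies $\operatorname{Re}Y(i\omega)>0$ for all real ω.

On the imaginary axis, the resonator states are determined by $u_j$, and the second equation in (5) becomes $Y(s)^{-1}\xi_j=k\Omega D_j^Tu_j$. The proofs above use only this relation and $\operatorname{Re}Y^{-1}>0$. Hence the equivalences in Theorem 2 hold with $1/Y(i\omega)$ in place of $1+i\theta\omega$.

### A. A Mechanical Spectator

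A mechanical spectator can take the place of the second copy. Consider a mode $b=(q+ip)/\sqrt2$ with Hamiltonian $\frac12p^2+\frac1{4\theta}(qp+pq)$ and coupling operator $\theta^{-1/2}b$. Its drift is

$$\dot q=p,\qquad\dot p=-p/\theta,$$

so it is a Brownian particle with momentum relaxation time θ.

Let $\mathcal W'(\theta)$ consist of the nonnegative quadratic forms in $(z,\xi,q)$ whose $z$ block is at most $kI$ and whose $q$ block is positive definite. Here ξ describes spectator modes of lifetime θ, and $q$ is a possibly empty vector of positions of such particles.

**Theorem 3.** *Consider one copy of any plant with $A$ Hurwitz.*

1. *If (2) holds, the system is mean square stable for every $H_2\in\mathcal W'(\theta)$.*
2. *If the matrix in (2) has a negative eigenvalue at some frequency, then some $H_2\in\mathcal W'(\theta)$ with one spectator mode and at most one particle produces an imaginary pole.*

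*Consequently, the supremum of the robustly stable values of $k$ equals the supremum of those satisfying (2).*

*Proof:* Write $H_2=\frac k2|Bz+D\xi+Fq|^2$, with $B^TB\le I$ and $F$ injective. At $s=i\omega$ put

$$Z=1+i\theta\omega,\qquad y_1=D\xi+Fq,\qquad u_1=Bz+y_1,\qquad w=B^Tu_1.$$

The eigenvalue equations are (5), together with

$$p=i\omega q,\qquad i\omega Zq=-k\theta F^Tu_1. \tag{10}$$

For $\omega\ne0$, they give

$$Zy_1=k\theta\left(D\Omega D^T+i\omega^{-1}FF^T\right)u_1,$$

where the matrix is skew-Hermitian. For $\omega=0$, they give $u_1^\dagger Fq=0$. In both cases $\operatorname{Re}[Zu_1^\dagger y_1]=0$. Using $y_1=u_1-Bz$ and $z=w-\Phi w$, we get

$$0=|u_1|^2-|w|^2+\operatorname{Re}[Zw^\dagger\Phi w].$$

Since $|w|\le|u_1|$, condition (2) forces $w=0$ and $u_1=0$. It follows in turn that $x$, ξ, $Fq$, $q$ and $p$ vanish. Thus there is no imaginary pole. For fixed numbers of modes and particles, $\mathcal W'(\theta)$ is convex and contains $\frac12|q|^2$, whose drift is Hurwitz. This proves statement 1.

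For statement 2, continuity and complex conjugation allow us to take $\omega>0$. Choose $w$ with $\operatorname{Re}[Zw^\dagger\Phi w]=-2$, and set

$$u=(w,1,i),\qquad y=(\Phi w,1,i).$$

Then $\operatorname{Re}[Zu^\dagger y]=0$. Form $x,Q_1,B_1,u_1,y_1$ as in Lemma 3 with $P_1=I$. The real and imaginary parts of $u_1\in\mathbb C^2$ are independent, so $F\mapsto F^Tu_1$ maps $\mathbb R^2$ onto $\mathbb C$. Choose $F$ with

$$ik\theta\omega^{-1}(F^Tu_1)^2=Zu_1^Ty_1,$$

and define $q$ and $p$ by (10). Then $u_1$ and $y_1-Fq$ satisfy both equations in (7). The construction in Lemma 3 supplies one spectator mode with $D\xi=y_1-Fq$, which gives a pole at $i\omega$. If $F=0$, the particle is omitted.

Finally, the matrix in (2) is $I$ plus $k$ times a matrix independent of $k$. If (2) fails for some $k$, there is therefore a negative eigenvalue for every larger $k$. □

## V. The Case of Unequal Lifetimes

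Definition 1 excludes direct coupling between unequal lifetimes, and some such restriction is unavoidable. For a bare cavity of lifetime τ we have $G_1=i/(s+1/\tau)$, and (9) reduces to $k|\tau-\theta|<2$. By Theorem 2, two modes of unequal lifetimes can therefore be destabilized by a nonnegative Hamiltonian that does not involve the plant at all.

Now let $\Theta=[\theta_-,\theta_+]$ and $s\in\mathcal D$. As θ runs through Θ, the argument of $1+\theta s$ runs monotonically through an interval

$$[\psi-\varphi,\psi+\varphi]\subset(-\pi/2,\pi/2).$$

Thus ψ is the central phase of the Popov multipliers and φ is half their spread. Put

$$X=e^{i\psi}\begin{bmatrix}\Phi(s)&0\\0&1\end{bmatrix}.$$

**Theorem 4.** *For $s\in\mathcal D$, the following are equivalent.*

1. *For all $u\ne0$,*
$$\operatorname{Re}\,u^\dagger Xu>\sin\varphi\,|u|\,|Xu|. \tag{11}$$
2. *For some $\varepsilon>0$, $\|I-\varepsilon X\|<\cos\varphi$.*
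3. *For every number of copies, no $H_2\in\mathcal W(\Theta)$ produces a pole at $s$.*
4. *For two copies, no $H_2\in\mathcal W(\Theta)$ with two spectator modes, of lifetimes $\theta_-$ and $\theta_+$, produces a pole at $s$.*

*Hence $r\ge2$ copies are robustly stable if and only if (11) holds at every $s=i\omega$.*

When $\varphi=0$, condition (11) is the Popov inequality. At each frequency, statement 2 is a linear matrix inequality in one scalar variable.

*Proof:* **1 implies 2.** This is Gustafson's min-max theorem [13], and we include the short argument. By (11), $\operatorname{He}X>0$, so $\|I-\varepsilon X\|^2$ attains its minimum at some $\varepsilon>0$.

The right and left derivatives there are the maximum and minimum of $\partial_\varepsilon|u-\varepsilon Xu|^2$ over the unit vectors attaining the norm. These vectors form a connected sphere, so the derivative vanishes for one of them. For that vector, $\varepsilon=\operatorname{Re}(u^\dagger Xu)/|Xu|^2$, and

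$$\|I-\varepsilon X\|^2=1-\frac{(\operatorname{Re}u^\dagger Xu)^2}{|Xu|^2}<\cos^2\varphi.$$

**2 implies 3.** Suppose that $s$ is a pole for some number of copies. Take $u,y,P_j$ from Lemma 3, and let $\tilde y=e^{i\psi}y$. The norm bound also holds for $e^{i\psi}\operatorname{diag}(\Phi,\dots,\Phi,I)$, so $|u-\varepsilon\tilde y|<\cos\varphi\,|u|$. Squaring gives

$$2\varepsilon\operatorname{Re}u^\dagger\tilde y>\sin^2\varphi\,|u|^2+\varepsilon^2|y|^2\ge2\varepsilon\sin\varphi\,|u||y|.$$

On the other hand, (6) shows that $u^\dagger P_j\tilde y\in ie^{-i\delta_j}\mathbb R$, where $\delta_j=\arg(1+\theta_js)-\psi$. Since $|\delta_j|\le\varphi$,

$$\operatorname{Re}u^\dagger\tilde y\le\sin\varphi\sum_j|P_ju||P_jy|\le\sin\varphi\,|u||y|.$$

This is a contradiction.

**3 implies 4.** Statement 4 is a special case of statement 3.

**4 implies 1.** Suppose that (11) fails. It holds for nonzero multiples of the last coordinate vector, because $|\psi|+\varphi<\pi/2$. By connectedness, equality holds for some unit vector $u^0=(w^0,v^0)$, and necessarily $w^0\ne0$.

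Let $\rho=|Xu^0|$. By the Cauchy–Schwarz inequality, there is $t\in[0,1]$ such that

$$u^{0\dagger}Xu^0=\rho\,[\sin\varphi+i(2t-1)\cos\varphi].$$

The pair $(u^0,Xu^0)$ thus has the same Gram matrix as the pair

$$\big(\sqrt t,\ \sqrt{1-t},\ 0,\dots,0\big),\qquad\rho\big(ie^{-i\varphi}\sqrt t,\ -ie^{i\varphi}\sqrt{1-t},\ 0,\dots,0\big)$$

in $\mathbb C^{m+1}$. A unitary matrix carries one pair to the other. Pulling back the first coordinate projection and its complement gives complex orthogonal projections $\Pi_1+\Pi_2=I$ with

$$u^{0\dagger}\Pi_1Xu^0\in ie^{-i\varphi}\mathbb R,\qquad u^{0\dagger}\Pi_2Xu^0\in ie^{i\varphi}\mathbb R.$$

Let $\theta_1,\theta_2$ be the endpoints of Θ, ordered so that their multipliers have arguments $\psi+\varphi$ and $\psi-\varphi$. With $y^0=(\Phi w^0,v^0)$, we have

$$\operatorname{Re}\,[(1+\theta_js)u^{0\dagger}\Pi_jy^0]=0,\qquad j=1,2.$$

The second copy makes these projections real. Define

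$$u=(u^0,-iu^0),\qquad y=(y^0,-iy^0),\qquad P_j=\begin{bmatrix}\operatorname{Re}\Pi_j&-\operatorname{Im}\Pi_j\\\operatorname{Im}\Pi_j&\operatorname{Re}\Pi_j\end{bmatrix},$$

with real and imaginary parts taken entrywise. The $P_j$ are real orthogonal projections with sum $I$, and $P_jy=(\Pi_jy^0,-i\Pi_jy^0)$. Hence

$$u^TP_jy=0,\qquad u^\dagger P_jy=2u^{0\dagger}\Pi_jy^0.$$

After a permutation of coordinates, these are conditions (6) for two copies, with $w=(w^0,-iw^0)$. Lemma 3 gives a pole at $s$ with one mode of each extreme lifetime, so statement 4 fails.

The final assertion follows from Lemma 1. □

## VI. Illustrative Examples

### A. The Optical Parametric Amplifier

The example in [1] has $H_1=-a^*a$ up to a constant, $L=\sqrt\kappa\,a$, $k=2$ and $G_1(s)=i/(s-i+\kappa/2)$. Inequality (9) becomes

$$\omega^2-\theta\kappa\omega+\kappa^2/4-1>0.$$

This uncertain system therefore tolerates spectators of lifetime θ exactly when

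$$\kappa^2(1-\theta^2)>4.$$

For $\kappa=2.1$, the critical lifetime is about $0.305$.

The boundary case can be checked directly. Put $\omega=\theta\kappa/2$ and $2\mu^2=1+\omega+1/\omega$, and take, up to a constant,

$$H_2=2(a+\mu b^*)^*(a+\mu b^*).$$

The characteristic equation for $(a,b^*)$ is

$$(s+i+\kappa/2)(s+1/\theta-2i\mu^2)=4\mu^2.$$

It has the root $s=i\omega$ when $\kappa^2(1-\theta^2)=4$. The Popov boundary is thus the threshold of parametric oscillation with the spectator as idler.

### B. A Plant with No Safe Lifetime

Take $H_1=i(a_1^*a_2-a_2^*a_1)$ and $L=\sqrt2\,a_2$, and let $z$ be the quadratures of $a_1$. Then $G_1=iY$, where

$$Y(s)=\frac{s+1}{s^2+s+1},\qquad Y(i\omega)=\frac{1-i\omega^3}{1-\omega^2+\omega^4}.$$

Without spectators, this plant is stable for **every** $\Delta\ge0$. Indeed, an imaginary pole gives $z=Y\Omega\Delta z$, so $Y^{-1}z^\dagger\Delta z$ is imaginary. Since $\operatorname{Re}Y^{-1}>0$, we obtain $\Delta z=0$ and then $x=0$. So there is no imaginary pole, and scaling Δ to zero proves stability.

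However, (9) at $\omega=\pm1$ and $\omega=\pm2$ requires

$$k|1-\theta|<1,\qquad k|4-\theta|<13/2.$$

These imply $k<5/2$. By Theorem 2, if $k\ge5/2$, a single suitably coupled spectator of **any** prescribed lifetime destroys mean square stability.

### C. Two Safe Lifetimes That Are Unsafe Together

Take $H_1=a^*a$, $L=\sqrt2\,a$ and $z=(a+a^*)/\sqrt2$. Then $\Phi(s)=1+k/(s^2+2s+2)$, and (2) becomes

$$\omega^4+4+k(2-\omega^2+2\theta\omega^2)>0. \tag{12}$$

For $k=8$, this holds for every $\theta>0$. Two copies therefore tolerate any number of spectators of any one lifetime.

At $\omega=\sqrt2$ we have $\Phi=1-2\sqrt2\,i$. Test (11) with $u=(1,\sqrt3)$, and let $\theta_-\to0$ and $\theta_+\to\infty$. Both ψ and φ tend to $\pi/4$. The two sides of (11) tend to $2+2\sqrt2\approx4.83$ and $2\sqrt6\approx4.90$, so (11) eventually fails. By Theorem 4, a short-lived and a long-lived spectator together can destabilize the two copies, with no direct coupling between the spectators.

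This plant also shows that statement 4 of Theorem 2 cannot be extended to all plants. For $\theta<1/2$ and large $k$, (12) fails. Yet $\omega\operatorname{Im}\Phi(i\omega)<0$ for $\omega\ne0$, and $\Phi(0)>0$. Hence (8) never holds on the imaginary axis, and one copy is robustly stable against $\mathcal W(\theta)$ for all $k$ and θ.

## VII. Conclusions

The quantum Popov condition with parameter θ is an exact test for robustness to spectator modes of lifetime θ. This holds for one annihilation-only plant and for two or more copies of any stable plant. With Brownian particles admitted, it gives the exact margin for one copy of any stable plant. For two or more copies and an interval of lifetimes, with no direct coupling between unequal lifetimes, the exact test adds an angular margin equal to half the spread of the multiplier phases. The necessity results use the absence of an upper bound on the spectators' own Hamiltonian. We have not obtained an exact test for a single copy with unequal lifetimes.

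## References

[1] M. R. James, I. R. Petersen and V. Ugrinovskii, "A Popov stability condition for uncertain linear quantum systems," arXiv:1303.1654, 2013.

[2] I. R. Petersen, V. Ugrinovskii and M. R. James, "Robust stability of uncertain quantum systems," arXiv:1203.2676, 2012.

[3] I. R. Petersen, "Quantum Popov robust stability analysis of an optical cavity containing a saturated Kerr medium," arXiv:1304.5384, 2013.

[4] C. Xiang, I. R. Petersen and D. Dong, "Performance analysis and coherent guaranteed cost control for uncertain quantum systems using small gain and Popov methods," arXiv:1508.06377, 2015.

[5] I. R. Petersen, "Robust stability of quantum systems with nonlinear dynamic uncertainties," arXiv:1309.0576, 2013.

[6] S. Z. Khong and A. van der Schaft, "Converse passivity theorems," arXiv:1701.00249, 2017.

[7] S. Z. Khong and C.-Y. Kao, "Converse theorems for integral quadratic constraints," arXiv:1905.10600, 2019.

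[8] S. Z. Khong, D. Zhao and A. Lanzon, "Converse negative imaginary theorems," arXiv:2306.02016, 2023.

[9] A. Ringh, X. Mao, W. Chen, L. Qiu and S. Z. Khong, "Gain and phase type multipliers for feedback robustness," arXiv:2203.11837, 2022.

[10] D. Zhang, D. Zhao, P. Braun and J. Chen, "Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions," arXiv:2604.12960, 2026.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[12] B. Bernhardsson, A. Rantzer and L. Qiu, "Real perturbation values and real quadratic forms in a complex vector space," *Linear Algebra and its Applications*, vol. 270, 1998.

[13] K. E. Gustafson and D. K. M. Rao, *Numerical Range*, Springer, 1997, Chapter 3.

[14] C. Chen, W. Chen, D. Zhao, S. Z. Khong and L. Qiu, "The singular angle of nonlinear systems," arXiv:2109.01629, 2021.
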